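\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\RFTL}{\operatorname{RFTL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ld}{\Lambda^{\downarrow}}

\title{Online Quantum State Learning with Arbitrary Measurement Spectra:\\ Minimax Regret up to Constants for Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

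\begin{document}
\maketitle

\begin{abstract}
In online quantum state learning, a learner predicts the outcome probabilities of adversarially chosen measurements on $n$ qubits for $T$ rounds, and competes with the best state in hindsight. Chen and Wang (2020) showed that low rank and small loss each reduce the regret, and asked for the limits of such adaptive bounds. We determine these limits, up to universal constants, for convex Lipschitz losses and arbitrary constraints on the eigenvalues of each measurement.
First, when the constraints are known, the minimax regret is the value of the best monotone path through an $n\times T$ array of eigenvalue spreads. For example, if the only constraint is that the $i$th largest eigenvalue is at most $e_i$, where $1\ge e_1\ge e_2\ge\cdots$, then regret $O(\sqrt T)$ independent of $n$ is possible if and only if $\sum_i e_i^2/i<\infty$.
Second, one parameter-free algorithm matches, up to a constant, every attainable regret bound that depends only on the spectra and the magnitudes of the loss slopes and ignores the order of the rounds. We prove that the restriction on order cannot be dropped.
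Both algorithms use a sum of truncated Tsallis-2 regularizers and one eigendecomposition per round. We also obtain a spectral small loss bound for the $L_2$ loss, and tight rates for unitarily invariant families of measurements with many outcomes.
\end{abstract}

\section{Introduction}
Testing a quantum device requires some knowledge of the states that it prepares. A full description is out of reach beyond a few qubits, because tomography needs exponentially many copies~\cite{HHJ,OW}. Predicting measurement outcomes is far cheaper, whether the measurements are drawn from a distribution~\cite{Aar07} or given as a list~\cite{Aar18}.

Aaronson, Chen, Hazan, Kale and Nayak~\cite{ACHKN} extended this to measurements that an adversary chooses one at a time. For convex Lipschitz losses, their learner has regret $O(\sqrt{nT})$ after $T$ rounds on $n$ qubits. Such learners are also a component of shadow tomography protocols~\cite{Aar18,COPW}.

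Chen and Wang~\cite{CW} asked how much better one can do on easier data. With the Tsallis-2 regularizer they obtained regret $O(\sqrt{MT})$ for measurements of rank $M$, with no dependence on $n$. With a second algorithm, building on~\cite{TRW}, they obtained $O(\sqrt{nL_T^*\log T}+n\log T)$ for the $L_2$ loss, where $L_T^*$ is the loss of the best state. They left open the matching upper and lower bounds in such adaptive regimes, and the case of many outcomes. Bansal and Liu~\cite{BL} recently used Schatten regularizers to settle the cases of bounded rank and bounded Frobenius norm. For rank $M$ and large $T$ the answer is $\Theta(\sqrt{T\log(1+M)})$, as it is for classical experts with sparse gains~\cite{KP}.

Two questions remain.
\begin{itemize}
\item First, which feature of the spectrum determines the regret? A rank-one projector with a little detector noise has full rank and can have exponentially large Frobenius norm. There are also spectra for which every Schatten bound of~\cite{BL} is $\Omega(\sqrt{nT/\log n})$, although the minimax regret is $O(\sqrt T)$.
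\item Second, an experiment may mix measurements of very different spectra, and the learner may not know them beforehand. What is the optimal regret then, and can one algorithm exploit all spectral assumptions at once?
\end{itemize}

We answer both for convex Lipschitz losses and regret against all states. Let $\sigma_k(E)$ be the difference between the $2^k$th largest and the $2^k$th smallest eigenvalue of $E$. Assign a level $\kappa(t)\in\{0,\dots,n-1\}$ to each round, and consider
\begin{equation}\label{eq:intro}
\sum_{k=0}^{n-1}\Bigl(\sum_{t:\,\kappa(t)=k}\sigma_k(E_t)^2\Bigr)^{1/2}.
\end{equation}
\begin{itemize}
\item If the spectrum of each $E_t$ is known before round $t$, the minimax regret for $1$-Lipschitz losses is within a universal constant of the maximum of \eqref{eq:intro} over \emph{non-increasing} $\kappa$. This holds for every $n$, every $T$ and every sequence of spectra, and it extends to sequences of unitarily invariant families. It gives a necessary and sufficient condition on eigenvalue decay for dimension-free regret. (Section~\ref{sec:known})
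\item A learner that knows nothing in advance attains, up to a constant, the maximum of \eqref{eq:intro} over \emph{all} $\kappa$, with each $E_t$ weighted by the slope of the loss. No bound that depends only on the unordered spectra and slope magnitudes can be better by more than a constant. No such learner attains the order-dependent value. The same algorithm has $L_2$ regret $O(\sqrt{L_T^*\log(2M)}+\log(2M))$ on measurements of unknown rank $M$, which joins the two regimes of~\cite{CW}. (Section~\ref{sec:unknown})
\item Presenting the same ranks in a different order can change the minimax regret by a factor of order $\log n$. The formula also gives the minimax rate for every unitarily invariant family of measurements with many outcomes, for losses that are Lipschitz in any given norm. The general $O(\sqrt{nT})$ bound for total variation loss is due to Gong and Aaronson~\cite{GA}. (Section~\ref{sec:examples})
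\end{itemize}

As far as we know, the two characterizations are new even for diagonal matrices, that is, for prediction with expert advice. They do not cover bounds that use the eigenvectors of the measurements, such as the matrix variance bound of~\cite{FRS}, or the entropy of the comparator~\cite{GLWZ}.

\section{Preliminaries and Problem Description}\label{sec:setup}

\paragraph{States and measurements}
Let $n\ge1$ and $d=2^n$, and let $\cS_d$ be the set of $d\times d$ density matrices. A two-outcome measurement is a Hermitian matrix $E$ with $0\preceq E\preceq I$. It accepts $\rho$ with probability $\tr E\rho$. The eigenvalues of a Hermitian matrix $G$ are $\lambda_1(G)\ge\dots\ge\lambda_d(G)$, and $\|\cdot\|_p$ is the Schatten $p$-norm. A family of matrices is \emph{unitarily invariant} if it is closed under $G\mapsto UGU^\dagger$, that is, if membership depends only on the spectrum.

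\paragraph{Online learning}
In round $t$ the learner predicts $\omega_t\in\cS_d$. The adversary then reveals a measurement $E_t$ and a convex loss $\ell_t:\RR\to\RR$. The regret is
\[
\Reg_T=\sum_{t=1}^T\ell_t(\tr E_t\omega_t)-L_T^*,\qquad L_T^*=\min_{\rho\in\cS_d}\sum_{t=1}^T\ell_t(\tr E_t\rho).
\]
Let $g_t$ be a subgradient of $\ell_t$ at $\tr E_t\omega_t$, which we call the slope. Put $\nabla_t=g_tE_t$ and $X_t=\nabla_1+\dots+\nabla_t$. By convexity,
\begin{equation}\label{eq:linear}
\Reg_T\le\sum_{t=1}^T\tr\nabla_t\omega_t-\min_{\rho\in\cS_d}\tr X_T\rho .
\end{equation}
Our algorithms are deterministic, and we bound the right side of \eqref{eq:linear} for arbitrary Hermitian $\nabla_t$. Our lower bounds apply to the expected regret of randomized learners as well. The \emph{minimax regret} $\Reg_T^*$ is the infimum over learners of the worst-case expected regret, for a given class of measurements and all convex $L$-Lipschitz losses.

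\paragraph{Spreads and paths}
The \emph{spread} of a Hermitian matrix $G$ at level $k\in\{0,\dots,n-1\}$ is
\[
\sigma_k(G)=\lambda_{2^k}(G)-\lambda_{d+1-2^k}(G).
\]
It is nonnegative and non-increasing in $k$, and $\sigma_k(aG+bI)=|a|\sigma_k(G)$ for real $a,b$. For a nonnegative array $s=(s_{k,t})$ and a map $\kappa:\{1,\dots,T\}\to\{0,\dots,n-1\}$, define
\[
\val(\kappa)=\sum_{k=0}^{n-1}\Bigl(\sum_{t:\,\kappa(t)=k}s_{k,t}^2\Bigr)^{1/2},\qquad
\Ld(s)=\max_{\kappa\text{ non-increasing}}\val(\kappa),\qquad
\Lambda(s)=\max_{\kappa}\val(\kappa).
\]
We write $\Ld(G_1,\dots,G_T)$ and $\Lambda(G_1,\dots,G_T)$ when $s_{k,t}=\sigma_k(G_t)$. The quantity $\Ld$ is a last-passage value and can be computed by dynamic programming. The quantity $\Lambda$ is the maximum of $\Ld$ over all orderings of the rounds.

\section{Learning with known spectra}\label{sec:known}

\subsection{Truncated Tsallis-2 regularizers}
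Up to a constant term, the regularizer of~\cite{CW} is the purity $\tr\omega^2$. We use one truncated copy of it for each scale of eigenvalues. Let $J=2n$. For $0\le j\le J$ put
\[
h_j(x)=\int_0^x\min\{1,2^ju\}\,du,\qquad P_j(\omega)=\tr h_j(\omega),\qquad W=\sum_{j=0}^J2^{-j/4}P_j .
\]
The function $h_j$ is convex. It equals $2^{j-1}x^2$ for $x\le2^{-j}$ and is linear afterwards. On $\cS_d$ we have $0\le P_0\le\dots\le P_J\le1$ and $0\le W\le6.3$. For nonnegative weights $a=(a_0,\dots,a_{J-1})$ and $v$, let
\[
R_{a,v}=\sum_{j<J}a_jP_j+vW,\qquad
\RFTL(X,a,v)\in\operatorname*{arg\,min}_{\omega\in\cS_d}\bigl\{\tr X\omega+R_{a,v}(\omega)\bigr\}.
\]
This is a Regularized Follow-the-Leader (RFTL) step with a separate learning rate for each scale. Ties are broken by any fixed rule.

A number $x\in[0,1]$ has \emph{scale} $j<J$ if $2^{-j-1}<x\le2^{-j}$, and scale $J$ if $x\le2^{-J}$. Let $\mu_j(\omega)$ be $2^{-j}$ times the number of eigenvalues of $\omega$ of scale $j$. Since $\tr\omega=1$ and $2^J=d^2$,
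\begin{equation}\label{eq:mass}
\sum_{j<J}\mu_j(\omega)\le2,\qquad\mu_J(\omega)\le1 .
\end{equation}
Finally, let $\psi(\tau,a)=\min\{\tau,\tau^2/(2a)\}$, with $\psi(\tau,0)=\tau$. Both algorithms rest on the following lemma.

\begin{lemma}\label{lem:step}
Let $X,G$ be Hermitian, let $\omega=\RFTL(X,a,v)$, and put $\Phi(\rho)=\tr(X+G)\rho+R_{a,v}(\rho)$. Suppose that $\tau_j\ge\sigma_{\lfloor j/2\rfloor}(G)$ for $j<J$, and let $v'=(v^2+\sigma_0(G)^2)^{1/2}$. Then every $\omega'\in\cS_d$ satisfies
\[
\Phi(\omega)-\Phi(\omega')\le38(v'-v)+\sum_{j<J}\bigl(\mu_j(\omega)+\mu_j(\omega')\bigr)\,\psi(\tau_j,a_j).
\]
\end{lemma}

Thus the part of the hypothesis with eigenvalues near $2^{-j}$ is charged only for the spread at level $\lfloor j/2\rfloor$, and only in proportion to its mass. The lemma needs no bound on the step size and no commutation assumption. It is proved in Appendix~\ref{app:known}.

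\begin{remark}
No semidefinite program is needed. For $v>0$ we have $R_{a,v}(\omega)=\tr r(\omega)$, where $r'$ is piecewise linear and strictly increasing on $[0,1]$. The optimality conditions give $\RFTL(X,a,v)=f(\theta I-X)$, where $f$ is the inverse of $r'$ clipped to $[0,1]$ and the scalar $\theta$ makes the trace one. Each round of our algorithms therefore takes one $d\times d$ eigendecomposition and at most two piecewise linear equations in one variable.
\end{remark}

\subsection{RFTL algorithm and results}
Suppose that before round $t$ the learner is given numbers $s_{k,t}\ge\sigma_k(\nabla_t)$. Algorithm~\ref{alg:known} keeps heights $y_0\ge y_1\ge\dots\ge y_J=0$ and uses the gaps between them as weights. A height rises quickly when the gap below it is small. It pushes the heights above it only when it reaches them. The recursion resembles that of queues in series, whose departure times are last-passage values~\cite{GW}.

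\begin{algorithm}[H]
\caption{RFTL with known spectra}\label{alg:known}
\begin{algorithmic}[1]
\STATE Set $X_0=0$, $v_0=0$ and $y_{j,0}=a_{j,0}=0$ for $j<J$. Set $y_{J,t}=0$ for all $t$.
\FOR{$t=1,2,\dots$}
\STATE Receive $s_{0,t},\dots,s_{n-1,t}$ and put $\tau_{j,t}=s_{\lfloor j/2\rfloor,t}$.
\FOR{$j=J-1,\dots,0$}
\STATE $y_{j,t}=\max\{y_{j+1,t},\ y_{j,t-1}+64\,\psi(\tau_{j,t},a_{j,t-1})\}$ and $a_{j,t}=y_{j,t}-y_{j+1,t}$.
\ENDFOR
\STATE Predict $\omega_t=\RFTL\bigl(X_{t-1},\tfrac12(a_{\cdot,t-1}+a_{\cdot,t}),v_{t-1}\bigr)$.
\STATE Observe $\nabla_t$. Set $X_t=X_{t-1}+\nabla_t$ and $v_t=(v_{t-1}^2+\sigma_0(\nabla_t)^2)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:known}
If $s_{k,t}\ge\sigma_k(\nabla_t)$ for all $k$ and $t$, then Algorithm~\ref{alg:known} has $\Reg_T\le160\,\Ld(s)$ for every $T$.
\end{proposition}

Individual weights can shrink during the run, yet the regularizer grows at every state. Its growth at scale $j$ pays for the $j$th term of Lemma~\ref{lem:step}, so apart from $O(v_T)$ the regret is at most the final top height. A matching lower bound gives our first main result.

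\begin{theorem}\label{thm:known}
Let $\cE_1,\dots,\cE_T$ be nonempty unitarily invariant families of measurements, known to the learner, and let $s_{k,t}=\sup_{E\in\cE_t}\sigma_k(E)$. If the adversary chooses $E_t\in\cE_t$ and convex $L$-Lipschitz losses, then
\[
\tfrac13L\,\Ld(s)\le\Reg_T^*\le160\,L\,\Ld(s).
\]
The lower bound uses only diagonal measurements and losses $L|z-b_t|$ with $b_t\in\{0,1\}$.
\end{theorem}

For a family that does not change with time, the best path can be evaluated.

\begin{corollary}\label{cor:fixed}
Suppose that $\cE_t=\cE$ for all $t$. Put $s_k=\sup_{E\in\cE}\sigma_k(E)$ and $\nu_T=\sum_{k<\min\{n,T\}}s_k^2$. Then
\[
\tfrac16L\sqrt{\nu_TT}\le\Reg_T^*\le160\,L\sqrt{\nu_TT}.
\]
\end{corollary}

So $\nu_T$ takes the place of the number of qubits.

\begin{corollary}\label{cor:decay}
Fix $L>0$ and $1\ge e_1\ge e_2\ge\dots\ge0$. For each $n$, let $\cE$ consist of all measurements with $\lambda_i(E)\le e_i$ for every $i$. Then $s_k=e_{2^k}$. Moreover,
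\begin{enumerate}
\item $\sup_n\Reg_T^*=O(\sqrt T)$ if and only if $\sum_ie_i^2/i<\infty$;
\item $\sup_n\Reg_T^*=o(T)$ if and only if $e_i\to0$.
\end{enumerate}
\end{corollary}

For comparison, the Frobenius bound of~\cite{CW} is dimension-free when $\sum_ie_i^2<\infty$, and the Schatten bound of~\cite{BL} is dimension-free when $\sum_ie_i^p<\infty$ for some finite $p$. The proofs for this section are in Appendix~\ref{app:known}.

\section{Learning with unknown spectra}\label{sec:unknown}

\subsection{Parameter-free algorithm and results}
Algorithm~\ref{alg:free} is not given the spectra, the horizon or a Lipschitz constant. Each weight is the total cost that Lemma~\ref{lem:step} has charged to its scale so far. Tuning a learning rate by accumulated cost is the idea of AdaHedge~\cite{REGK} (see also~\cite{OP}). We apply it to each eigenvalue scale separately.

\begin{algorithm}[H]
\caption{Parameter-free RFTL}\label{alg:free}
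\begin{algorithmic}[1]
\STATE Set $X_0=0$, $v_0=0$ and $a_{j,0}=0$ for $j<J$.
\FOR{$t=1,2,\dots$}
\STATE Predict $\omega_t=\RFTL(X_{t-1},a_{\cdot,t-1},v_{t-1})$.
\STATE Observe $\nabla_t$. Set $X_t=X_{t-1}+\nabla_t$ and $v_t=(v_{t-1}^2+\sigma_0(\nabla_t)^2)^{1/2}$.
\STATE Compute $\omega_t'=\RFTL(X_t,a_{\cdot,t-1},v_{t-1})$.
\FOR{$j=0,\dots,J-1$}
\STATE $\mu_{j,t}=\mu_j(\omega_t)+\mu_j(\omega_t')$ and $\tau_{j,t}=\sigma_{\lfloor j/2\rfloor}(\nabla_t)$.
\STATE $a_{j,t}=a_{j,t-1}+\mu_{j,t}\,\psi(\tau_{j,t},a_{j,t-1})$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
\begin{enumerate}
\item For every $T$ and every sequence of measurements and convex losses, Algorithm~\ref{alg:free} has
\[
\Reg_T\le68\,\Lambda(\nabla_1,\dots,\nabla_T).
\]
\item Fix $n$ and $T$. Let $B$ be any function of the multiset of pairs $(|g_t|,\text{spectrum of }E_t)$, $t\le T$. If some learner has expected regret at most $B$ on every sequence of measurements and linear losses $\ell_t(z)=g_tz$, then $B\ge\frac13\Lambda(\nabla_1,\dots,\nabla_T)$ on every such sequence.
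\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:free} therefore satisfies all such bounds $B$ at once, up to a factor of $204$. This is an order-oblivious form of instance optimality, in the spirit of~\cite{ABC}. One might hope to replace $\Lambda$ by the smaller $\Ld$, but this is impossible.

\begin{theorem}\label{thm:no}
For every $C>0$ there are $n$ and $T$ with the following property. For every learner that must choose $\omega_t$ without information about round $t$, there is a sequence of diagonal measurements and losses $\ell_t(z)=\pm z$ with $\Ld(E_1,\dots,E_T)\le3$ and expected regret at least $C$.
\end{theorem}

The $n$ in our proof grows extremely fast with $C$, so Theorem~\ref{thm:no} only rules out a universal constant. Because Theorem~\ref{thm:free} adapts to the slopes, it also gives a small loss bound.

\begin{corollary}\label{cor:small}
Let $\ell_t(z)=(z-b_t)^2$ and $\nu=\sum_{k<n}\max_{t\le T}\sigma_k(E_t)^2$. Algorithm~\ref{alg:free} has
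\[
\Reg_T=O\bigl(\sqrt{\nu L_T^*}+\nu\bigr).
\]
Here $\nu\le n$, and $\nu\le1+\log_2M$ if all ranks are at most $M$. Conversely, for the family of Corollary~\ref{cor:decay} and $T\ge n$, every learner has expected regret at least $\frac14\sum_{k<n}e_{2^k}^2$ on some sequence with $L_T^*=0$.
\end{corollary}

The bound is thus tight for these families when $L_T^*=0$ and $T\ge n$. We do not claim that it is tight for large $L_T^*$, where the curvature of the $L_2$ loss can help.

\begin{remark}
Let $G_1,\dots,G_T$ be integrable Hermitian martingale differences. Running Algorithm~\ref{alg:free} on $\nabla_t=-G_t$ and taking expectations in our bound on \eqref{eq:linear} gives $\EE\,\lambda_1(\sum_tG_t)\le68\,\EE\,\Lambda(G_1,\dots,G_T)$.
\end{remark}

\subsection{Regret analysis}
By \eqref{eq:mass}, the numbers $\mu_{j,t}/4$ form a fractional assignment of the rounds to scales. Rounding this assignment at random gives the following bound.

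\begin{lemma}\label{lem:round}
In Algorithm~\ref{alg:free}, $\sum_{j<J}a_{j,T}\le8\sqrt2\,\Lambda(\nabla_1,\dots,\nabla_T)$.
\end{lemma}

To deduce part 1 of Theorem~\ref{thm:free}, write
\begin{equation}\label{eq:F}
R_t=R_{a_{\cdot,t},v_t},\qquad F_t=\min_{\omega\in\cS_d}\{\tr X_t\omega+R_t(\omega)\},
\end{equation}
so that $F_0=0$. Apply Lemma~\ref{lem:step} with $X=X_{t-1}$, $G=\nabla_t$, $\omega=\omega_t$ and $\omega'=\omega_t'$. We have $\Phi(\omega_t)=F_{t-1}+\tr\nabla_t\omega_t$. We also have $\Phi(\omega_t')=\min\Phi\le F_t$, because $R_{t-1}\le R_t$. Hence
\[
\tr\nabla_t\omega_t\le F_t-F_{t-1}+38(v_t-v_{t-1})+\sum_{j<J}(a_{j,t}-a_{j,t-1}).
\]
Sum over $t$, and use $F_T\le\tr X_T\rho+\sum_ja_{j,T}+6.3v_T$ for every state $\rho$. The right side of \eqref{eq:linear} is then at most $45v_T+2\sum_ja_{j,T}$. The choice $\kappa\equiv0$ shows that $v_T\le\Lambda$, so Lemma~\ref{lem:round} gives the bound $(45+16\sqrt2)\Lambda\le68\Lambda$. The remaining proofs for this section are in Appendix~\ref{app:free}.

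\section{Examples}\label{sec:examples}
Throughout this section $L=1$.

\paragraph{Eigenvalue profiles}
With $N=\min\{n,T\}$, Corollaries~\ref{cor:fixed} and~\ref{cor:decay} give the rates below. The constants in the last three rows depend on $\alpha$. Algorithm~\ref{alg:free} attains every row without being told which one applies.
\begin{center}
\begin{tabular}{ll}
\toprule
Constraint & Order of $\Reg_T^*$\\
\midrule
rank at most $M$ (as in \cite{BL}) & $\sqrt{T\min\{N,\log(2M)\}}$\\
rank one plus noise: $e_1=1$ and $e_i=\delta$ for $i\ge2$ & $\sqrt{T(1+\delta^2N)}$\\
$e_i=(1+\log_2i)^{-\alpha}$, $0<\alpha<1/2$ & $\sqrt T\,N^{1/2-\alpha}$\\
$e_i=(1+\log_2i)^{-\alpha}$, $\alpha=1/2$ & $\sqrt{T\log(2N)}$\\
$e_i=(1+\log_2i)^{-\alpha}$, $\alpha>1/2$ & $\sqrt T$\\
\bottomrule
\end{tabular}
\end{center}
For $\alpha=1$, a measurement with spectrum $(e_i)$ has $\|E\|_p\ge\max\{1,2^{n/p}/(n+1)\}$. The bound $\sqrt{(p-1)T}\max_t\|E_t\|_p$ of~\cite{BL} is then $\Omega(\sqrt{nT/\log n})$ for every $p\ge2$.

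\paragraph{The order of the ranks matters}
Let $n=2^A$ with $A\ge1$, and let $N$ be a positive multiple of $n^2$. For $i=1,\dots,A$, let block $i$ consist of $N2^{-i}$ projectors of rank $2^{2^i-1}$. Their spreads are $1$ for $k<2^i$ and $0$ otherwise. The total number of rounds satisfies $N/2\le T<N$.

By the Cauchy--Schwarz inequality, each block contributes at most $\sqrt N$ to any $\val(\kappa)$. If the ranks come in decreasing order, a monotone path can divide block $i$ evenly among the levels $2^{i-1}\le k<2^i$. It then collects $\sqrt{N/2}$ from every block, so $\Reg_T^*=\Theta(\sqrt T\log n)$.

Now let the ranks come in increasing order, and suppose that the first round contributing to a monotone path lies in block $i$. From then on the path uses at most $2^i$ levels and at most $2N2^{-i}$ rounds. Hence $\sqrt T\le\Ld\le\sqrt{2N}$ and $\Reg_T^*=\Theta(\sqrt T)$. The natural guess $(\sum_t\log(2M_t))^{1/2}$ for ranks $M_t$ has order $\sqrt{T\log n}$ here. It is too small in the first case and too large in the second.

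\paragraph{Measurements with many outcomes}
Consider a family of measurements $(E^1,\dots,E^K)$ that is closed under simultaneous unitary conjugation. Let the loss be a convex function of $(\tr E^y\omega)_y\in\RR^K$ that is $1$-Lipschitz in a norm with dual $\|\cdot\|_*$. The possible gradients form the unitarily invariant family $\cE$ of operators $\sum_yc_yE^y$ with $\|c\|_*\le1$. Each of them, with either sign, is the gradient of a linear loss. Proposition~\ref{prop:known} and Lemma~\ref{lem:lower} apply to arbitrary Hermitian matrices, so Corollary~\ref{cor:fixed} holds with this $\cE$.

For instance, take all projective measurements with $K\ge2$ outcomes of rank $M=d/K$, and let the dual norm be $\ell_q$. Put $m=\lceil2^k/M\rceil\le K/2$. Then $s_k\le2m^{-1/q}$. A vector $c$ with $m$ entries equal to each of $\pm(2m)^{-1/q}$ shows that $s_k\ge m^{-1/q}$. For $T\ge n$ this gives
\[
\Reg_T^*=\Theta\Bigl(\sqrt{T\bigl(\log M+\min\{q,\log K\}\bigr)}\Bigr).
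\]
The number of outcomes enters through $\log K$ for total variation ($q=\infty$), and does not enter for the Euclidean norm ($q=2$).

\section{Summary}
We have determined, up to universal constants, the minimax regret for convex Lipschitz losses under every sequence of known spectral constraints on the measurements. When nothing is known in advance, one algorithm matches every order-independent bound in the spectra and slope magnitudes, and no algorithm matches the order-dependent value. Both upper bounds come from applying the Tsallis-2 regularizer separately at each scale of eigenvalues.

Our algorithms are classical and take time polynomial in $2^n$, and we have not optimized the constants. It would be interesting to find a path formula that also accounts for the spectrum of the unknown state, and to determine the true size of the gap in Theorem~\ref{thm:no}.

\appendix

\section{Analysis for Algorithm~\ref{alg:known} and the lower bound}\label{app:known}

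\subsection{Proof of Lemma~\ref{lem:step}}
Let $B_j=\tr[h_j(\omega')-h_j(\omega)-h_j'(\omega)(\omega'-\omega)]$ be the Bregman divergence of $P_j$. The first-order optimality condition for $\omega$ gives
\begin{equation}\label{eq:opt}
\Phi(\omega)-\Phi(\omega')\le\tr G(\omega-\omega')-\sum_{j<J}a_jB_j-v\sum_{j\le J}2^{-j/4}B_j .
\end{equation}

\paragraph{Decomposing $\omega-\omega'$}
Write $\omega=\sum_ip_i|u_i\rangle\langle u_i|$ and $\omega'=\sum_lq_l|w_l\rangle\langle w_l|$ in orthonormal eigenbases, and put $c_{il}=\langle u_i|w_l\rangle$. The matrix $(|c_{il}|^2)$ is doubly stochastic, and
\[
\omega-\omega'=\sum_{i,l}(p_i-q_l)\,c_{il}\,|u_i\rangle\langle w_l|=\sum_{j=0}^JZ_j,
\]
where $Z_j$ collects the terms in which $\max\{p_i,q_l\}$ has scale $j$. Put $\mu_j=\mu_j(\omega)+\mu_j(\omega')$ and $z_j=2^{j/2}\|Z_j\|_2$.

Each term of $Z_j$ lies in a row $i$ for which $p_i$ has scale $j$, or in a column $l$ for which $q_l$ has scale $j$. There are $2^j\mu_j$ such rows and columns in total. So $Z_j$ has rank at most $2^j\mu_j$, and the sum of $|c_{il}|^2$ over its terms is at most $2^j\mu_j$. Also $|p_i-q_l|\le2^{-j}$ in these terms. With \eqref{eq:mass}, this gives
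\begin{equation}\label{eq:Z}
\|Z_j\|_1\le\sqrt{\mu_j}\,z_j,\qquad z_j\le\sqrt{\mu_j}\le2 .
\end{equation}
Expanding $B_j$ in the same two bases, as in the usual proof of Klein's inequality, gives
\begin{equation}\label{eq:B}
B_j=\sum_{i,l}|c_{il}|^2\bigl[h_j(q_l)-h_j(p_i)-h_j'(p_i)(q_l-p_i)\bigr]\ge\tfrac12z_j^2 .
\end{equation}
Indeed, every bracket is nonnegative, and it equals $2^{j-1}(p_i-q_l)^2$ when $p_i,q_l\le2^{-j}$.

\paragraph{Decomposing $G$}
Since $\tr(\omega-\omega')=0$, we may replace $G$ in \eqref{eq:opt} by $\tilde G=G-\lambda_{d/2}(G)I$. Write $\sigma_k=\sigma_k(G)$. All eigenvalues of $\tilde G$ have absolute value at most $\sigma_0$. For $k<n$, those with index between $2^k$ and $d+1-2^k$ have absolute value at most $\sigma_k$, and there are fewer than $2^{k+1}$ others. Taking $k=\lfloor j/2\rfloor$, we can write $\tilde G=H_j+K_j$ with
\[
\|H_j\|_2\le\sqrt2\cdot2^{j/4}\sigma_0,\qquad\|K_j\|_\infty\le\tau_j .
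\]
This also holds for $j=J$ with $H_J=\tilde G$, $K_J=0$ and $\tau_J=0$. By H\"older's inequality and \eqref{eq:Z},
\begin{equation}\label{eq:G}
|\tr\tilde GZ_j|\le\sqrt2\cdot2^{-j/4}\sigma_0z_j+\tau_j\sqrt{\mu_j}\,z_j .
\end{equation}

\paragraph{Combining the bounds}
By \eqref{eq:opt}, \eqref{eq:B} and \eqref{eq:G},
\[
\Phi(\omega)-\Phi(\omega')\le\sum_{j\le J}2^{-j/4}\Bigl(\sqrt2\,\sigma_0z_j-\frac v2z_j^2\Bigr)+\sum_{j<J}\Bigl(\tau_j\sqrt{\mu_j}\,z_j-\frac{a_j}2z_j^2\Bigr).
\]
The $j$th term of the second sum is at most $\mu_j\tau_j$ by \eqref{eq:Z}. It is also at most $\mu_j\tau_j^2/(2a_j)$, by maximizing over $z_j$. So it is at most $\mu_j\psi(\tau_j,a_j)$.

The first sum is nonpositive if $\sigma_0=0$. Otherwise, the same two arguments bound each bracket in it by $m=\min\{2\sqrt2\,\sigma_0,\sigma_0^2/v\}$, where $\sigma_0^2/0=\infty$. We have $m^2v'^2=m^2v^2+m^2\sigma_0^2\le9\sigma_0^4$, so
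\[
m\le3\sigma_0^2/v'=3(v'-v)(v'+v)/v'\le6(v'-v).
\]
Since $\sum_j2^{-j/4}\le6.3$, the lemma follows. \qed

\subsection{Proof of Proposition~\ref{prop:known}}
\paragraph{Step 1: the regret is at most $y_{0,T}+45v_T$}
Define $R_t$ and $F_t$ by \eqref{eq:F}, with the weights of Algorithm~\ref{alg:known}. Put $P_{-1}=0$. Summation by parts gives
\[
D_t:=\sum_{j<J}(a_{j,t}-a_{j,t-1})P_j=\sum_{j<J}(y_{j,t}-y_{j,t-1})(P_j-P_{j-1}).
\]
Every eigenvalue $x$ of a state contributes a nonnegative amount to $P_j-P_{j-1}$. If $x$ has scale $j<J$, it contributes at least $2^{j-2}x^2\ge2^{-j}/16$. So $P_j-P_{j-1}\ge\mu_j/16$ on $\cS_d$. Since $y_{j,t}-y_{j,t-1}\ge64\psi(\tau_{j,t},a_{j,t-1})$, every state $\omega$ satisfies
\begin{equation}\label{eq:pay}
\tfrac12D_t(\omega)\ge2\sum_{j<J}\mu_j(\omega)\,\psi(\tau_{j,t},a_{j,t-1})\ge\sum_{j<J}\mu_j(\omega)\,\psi\bigl(\tau_{j,t},\tfrac12(a_{j,t-1}+a_{j,t})\bigr).
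\end{equation}
The second inequality uses $a_{j,t}\ge0$ and $\psi(\tau,a/2)\le2\psi(\tau,a)$.

The prediction $\omega_t$ uses the regularizer $R_{t-1}+\frac12D_t$, which is at most $R_t-\frac12D_t$. Apply Lemma~\ref{lem:step} with $X=X_{t-1}$, $G=\nabla_t$, $\omega=\omega_t$, and a state $\omega'$ that attains $F_t$. Then
\[
\Phi(\omega_t)\ge F_{t-1}+\tr\nabla_t\omega_t+\tfrac12D_t(\omega_t),\qquad\Phi(\omega')\le F_t-\tfrac12D_t(\omega').
\]
By \eqref{eq:pay}, the two terms in $D_t$ cover the sum in Lemma~\ref{lem:step}. This leaves
\[
\tr\nabla_t\omega_t\le F_t-F_{t-1}+38(v_t-v_{t-1}).
\]
Now sum over $t$. Since $\sum_ja_{j,T}=y_{0,T}$, every state $\rho$ has $F_T\le\tr X_T\rho+y_{0,T}+6.3v_T$. The claim follows from \eqref{eq:linear}.

\paragraph{Step 2: tracing one height back in time}
Fix $j<J$ and $t\ge0$. For $0\le r\le t$ let $u_r=(\sum_{r<i\le t}\tau_{j,i}^2)^{1/2}$. We claim that some $r\in\{0,\dots,t\}$ satisfies
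\begin{equation}\label{eq:queue}
y_{j,t}\le y_{j+1,r}+80u_r .
\end{equation}
Take the largest $r\le t$ with $a_{j,r}\le8u_r$. It exists because $a_{j,0}=0$. If $r=t$, then $y_{j,t}=y_{j+1,t}$ and we are done.

Otherwise $a_{j,i}>8u_i\ge0$ for $r<i\le t$. In these rounds $y_{j,i}>y_{j+1,i}$, so $y_{j,i}-y_{j,i-1}=64\psi(\tau_{j,i},a_{j,i-1})$. For $i=r+1$ this increment is at most $64\tau_{j,r+1}\le64u_r$. For $i>r+1$ it is zero if $\tau_{j,i}=0$, and otherwise it is at most
\[
\frac{32\tau_{j,i}^2}{a_{j,i-1}}\le\frac{4(u_{i-1}^2-u_i^2)}{u_{i-1}}\le8(u_{i-1}-u_i).
\]
These later increments sum to at most $8u_r$. Since $y_{j,r}\le y_{j+1,r}+8u_r$, we obtain \eqref{eq:queue}.

\paragraph{Step 3: forming the path}
Apply \eqref{eq:queue} for $j=0,1,\dots,J-1$ in turn. This gives times $T=r_0\ge r_1\ge\dots\ge r_J\ge0$ with
\[
y_{0,T}\le80\sum_{j<J}\Bigl(\sum_{r_{j+1}<t\le r_j}s_{\lfloor j/2\rfloor,t}^2\Bigr)^{1/2}.
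\]
Set $\kappa(t)=\lfloor j/2\rfloor$ for $r_{j+1}<t\le r_j$, and $\kappa(t)=n-1$ for $t\le r_J$. This map is non-increasing. Merging the terms $j=2k$ and $j=2k+1$ costs a factor $\sqrt2$, so $y_{0,T}\le80\sqrt2\,\Ld(s)$. The path $\kappa\equiv0$ gives $v_T\le\Ld(s)$. Finally, $80\sqrt2+45\le160$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}
The lower bound adapts the standard argument that fixes one bit of the comparator in each block of rounds~\cite{BPS,BL}. Here each measurement is aligned with the basis states that are still candidates.

\begin{lemma}\label{lem:lower}
Let $G_1,\dots,G_T$ be Hermitian, and let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. There are diagonal matrices $G_t'$, where $G_t'$ has the spectrum of $G_t$ and depends only on $\epsilon_1,\dots,\epsilon_{t-1}$, such that every learner has expected regret at least $\Ld(G_1,\dots,G_T)/(2\sqrt2)$ on the losses $\omega\mapsto\epsilon_t\tr G_t'\omega$.
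\end{lemma}

\begin{proof}
Let $\kappa$ attain $\Ld$. The game runs in phases $k=n-1,\dots,0$, where phase $k$ consists of the rounds with $\kappa(t)=k$ and may be empty. At the start of phase $k$ there are $2^{k+1}$ live basis states. Initially all $d$ are live.

Split the live states into halves $A^+$ and $A^-$. In each round of the phase, $G_t'$ carries the $2^k$ largest eigenvalues of $G_t$ on $A^+$, the $2^k$ smallest on $A^-$, and the rest elsewhere. At the end of the phase, the half with the smaller average cumulative loss stays live.

Condition on the history before the phase. Let $\alpha^\pm$ be the average cumulative losses of the halves at that time, and let $S^\pm$ be their increments during the phase. The new average over the live states is
\[
\tfrac12(\alpha^++\alpha^-)+\tfrac12(S^++S^-)-\tfrac12|\alpha^+-\alpha^-+S^+-S^-| .
\]
We have $\EE S^\pm=0$, and $S^+-S^-=\sum_{\kappa(t)=k}\epsilon_tw_t$ with fixed $w_t\ge\sigma_k(G_t)$. A symmetric random variable $S$ satisfies $\EE|c+S|\ge\EE|S|$ for every constant $c$. Khinchin's inequality states that $\EE|\sum_t\epsilon_tw_t|\ge(\frac12\sum_tw_t^2)^{1/2}$~\cite{Sza}. So the phase lowers the expected average by at least $(\sum_{\kappa(t)=k}\sigma_k(G_t)^2)^{1/2}/(2\sqrt2)$.

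The last live state therefore has expected total loss at most $-\Ld/(2\sqrt2)$. The learner has expected total loss zero.
\end{proof}

For the upper bound in Theorem~\ref{thm:known}, run Algorithm~\ref{alg:known} with the array $Ls$. For the lower bound, let $\kappa$ attain $\Ld(s)$, and choose $E_t\in\cE_t$ with $\sigma_{\kappa(t)}(E_t)\ge\frac{2\sqrt2}3s_{\kappa(t),t}$. Apply Lemma~\ref{lem:lower} to $G_t=LE_t$. On $[0,1]$, the loss $\epsilon_tLz$ differs by a constant from $L|z-b_t|$ with $b_t=(1-\epsilon_t)/2$. \qed

\subsection{Proofs of Corollaries~\ref{cor:fixed} and~\ref{cor:decay}}
Let $T_k$ be the number of rounds that a map $\kappa$ sends to level $k$. At most $T$ levels are used, and $s_k$ is non-increasing. The Cauchy--Schwarz inequality gives $\val(\kappa)=\sum_ks_k\sqrt{T_k}\le\sqrt{\nu_TT}$. Hence $\Ld\le\Lambda\le\sqrt{\nu_TT}$.

For the converse, assume that $\nu_T>0$. Put $K=\min\{n,\lceil T/2\rceil\}$ and $\nu'=\sum_{k<K}s_k^2$. By monotonicity, $\nu'\ge\nu_T/2$. Let $T_k=\lceil Ts_k^2/(2\nu')\rceil$ for $k<K$. The integer $\sum_kT_k$ is less than $T/2+K\le T+1/2$, so it is at most $T$. A monotone path with at least $T_k$ rounds at each level $k<K$ has value at least $\sqrt{T\nu'/2}\ge\frac12\sqrt{\nu_TT}$. Theorem~\ref{thm:known} now gives Corollary~\ref{cor:fixed}.

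In Corollary~\ref{cor:decay} we have $\sigma_k(E)\le\lambda_{2^k}(E)\le e_{2^k}$. Equality holds for $e_{2^k}$ times a projector of rank $2^k\le d/2$. So $\sup_n\Reg_T^*$ has order $L(T\sum_{k<T}e_{2^k}^2)^{1/2}$. The first claim follows from Cauchy's condensation test. The second holds because the averages of a monotone sequence tend to zero exactly when the sequence does. \qed

\section{Analysis for Algorithm~\ref{alg:free} and related results}\label{app:free}

\subsection{Proof of Lemma~\ref{lem:round}}
Fix a run of the algorithm, so that all $\mu_{j,t}$ and $\tau_{j,t}$ are fixed numbers. Independently for each $t$, assign round $t$ to scale $j<J$ with probability $\mu_{j,t}/4$, and leave it unassigned with the remaining probability. This is possible by \eqref{eq:mass}. Let $Y_{j,t}\ge0$ be defined by letting $Y_{j,t}^2$ be the sum of $\tau_{j,i}^2$ over the rounds $i\le t$ assigned to $j$.

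Fix $j$, drop it from the notation, and put $m_t=\EE Y_t$. We show by induction that $a_t\le8m_t$. This is clear for $t=0$, and nothing changes in a round with $\tau_t=0$. So let $\tau_t>0$. The function $y\mapsto(y^2+\tau_t^2)^{1/2}-y$ is convex, so independence and Jensen's inequality give
\[
m_t-m_{t-1}\ge\frac{\mu_t}4\Bigl(\sqrt{m_{t-1}^2+\tau_t^2}-m_{t-1}\Bigr)\ge\frac{\mu_t}4\cdot\frac{\tau_t^2}{2m_{t-1}+\tau_t}.
\]
If $a_{t-1}\ge m_{t-1}$, then $\psi(\tau_t,a_{t-1})(2m_{t-1}+\tau_t)\le2\tau_t^2$. Hence $a_t-a_{t-1}\le8(m_t-m_{t-1})$. If $a_{t-1}<m_{t-1}$, then $a_t\le m_{t-1}+\mu_t\tau_t\le5m_t$, because $m_t\ge\mu_t\tau_t/4$. This completes the induction.

For any outcome of the assignment, let $\kappa$ send the rounds of scale $j$ to level $\lfloor j/2\rfloor$ and the unassigned rounds to level $0$. Then $\sum_jY_{j,T}\le\sqrt2\val(\kappa)\le\sqrt2\,\Lambda$. Taking expectations proves the lemma. \qed

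\subsection{Proof of Theorem~\ref{thm:free}, part 2}
Given the pairs $(|g_t|,E_t)$, order the rounds so that a map attaining $\Lambda$ is non-increasing. In this order $\Ld=\Lambda$. Apply Lemma~\ref{lem:lower} to $G_t=|g_t|E_t$. Every sequence that it produces has the given multiset of slope magnitudes and spectra, and hence the same value of $B$. So $B\ge\Lambda/(2\sqrt2)\ge\Lambda/3$. \qed

\subsection{Proof of Theorem~\ref{thm:no}}
Fix an integer $H\ge eC$. We construct a random sequence that does not depend on the learner. It involves an integer $m$, chosen below.

\paragraph{Trials}
Let $\Pi_A$ be the projector onto a set $A$ of basis states. A \emph{trial} of size $\gamma\le1$ on $A$ lasts for at most $m$ rounds. Each round is, independently, a \emph{spike} with probability $1/(m+1)$. In a spike, $E_t=\gamma\Pi_A$ and $\ell_t(z)=z$, and the trial ends in failure. In any other round, $E_t=(\gamma/m)\Pi_A$ and $\ell_t(z)=-z$.

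Each $\nabla_t$ has conditional mean zero, so the learner has expected loss zero. The trial succeeds if no spike occurs, which has probability $(1+1/m)^{-m}\ge1/e$. In that case every basis state in $A$ receives total loss $-\gamma$.

\paragraph{Stages}
The game has $H$ stages. Let $r$ denote the largest rank of a spike so far, with $r=1$ initially. A stage that begins with a given value of $r$ consists of $N=Hr$ trials of size $1/N$. We maintain a set of live basis states. Before each trial it is split into two parts $A$ and $A'$, and the trial is run on $A$. After a success $A$ stays live, and after a failure $A'$ stays live.

The sizes of the parts are fixed by a recursion. Let $f(h,i,r)$ be the number of live states in stage $h$ when $i$ trials of the stage remain. Set
\begin{align*}
f(H,0,r)&=1,\qquad f(h,0,r)=f(h+1,Hr,r)\quad\text{for }h<H,\\
f(h,i,r)&=\alpha+f(h,i-1,\max\{r,\alpha\})\quad\text{for }i\ge1,\text{ where }\alpha=f(h,i-1,r).
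\end{align*}
The two summands are $|A|$ and $|A'|$. The recursion terminates because $(H-h,i)$ decreases lexicographically. So the tree of successes and failures is finite, and it does not depend on $m$. Let $K$ be its depth. Choose $n$ with $2^n\ge f(1,H,1)$, and put $m=nK$ and $T=Km$. Any unused rounds have $E_t=0$.

\paragraph{The regret is large}
The last live state belongs to $A$ in every successful trial, and to $A'$ in every failed one. Its expected loss in each stage is therefore at most $-1/e$. So the expected regret is at least $H/e\ge C$, and some fixed realization has expected regret at least $C$.

\paragraph{Every monotone path has small value}
Fix a realization and a non-increasing $\kappa$. By the triangle inequality, $\val(\kappa)$ is at most the sum of the values of the three groups of rounds below.

The rounds that are not spikes have spreads at most $1/m$. By the Cauchy--Schwarz inequality over the $n$ levels, they contribute at most $(nT/m^2)^{1/2}=1$.

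If any spike contributes, let $t_0$ be the first that does, let $h$ be its stage, and let $r_0$ be its rank. The spikes of stage $h$ contribute at most the sum of their sizes, which is at most $1$.

Since $\sigma_{\kappa(t_0)}(E_{t_0})>0$, we have $r_0\ge2^{\kappa(t_0)}\ge\kappa(t_0)+1$. So the path uses at most $r_0$ levels after $t_0$. Every later stage has $N\ge Hr_0$, so the squared sizes of its spikes sum to at most $1/(Hr_0)$. The spikes of all later stages thus contribute at most $(r_0\cdot H/(Hr_0))^{1/2}=1$.

Hence $\Ld\le3$. \qed

\subsection{Proof of Corollary~\ref{cor:small}}
For the $L_2$ loss, $g_t^2=4\ell_t(\tr E_t\omega_t)$, so $\sum_tg_t^2=4(L_T^*+\Reg_T)$. The Cauchy--Schwarz inequality over the levels gives $\Lambda(\nabla_1,\dots,\nabla_T)\le(\nu\sum_tg_t^2)^{1/2}$. By Theorem~\ref{thm:free},
\[
\Reg_T\le136\sqrt{\nu(L_T^*+\Reg_T)},\qquad\text{and hence}\qquad\Reg_T\le136\sqrt{\nu L_T^*}+136^2\nu .
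\]
The bounds on $\nu$ hold because $\sigma_k(E)\le1$, and $\sigma_k(E)=0$ when $2^k$ exceeds the rank of $E$.

For the lower bound, play one round for each $k=n-1,\dots,0$. Split the $2^{k+1}$ live basis states into halves, and let $E_t$ be $e_{2^k}$ times the projector onto one half. Draw $b_t$ uniformly from $\{0,e_{2^k}\}$, and keep the half that predicts $b_t$ exactly. The learner has expected loss at least $e_{2^k}^2/4$ in this round. In the remaining rounds take $E_t=0$ and $b_t=0$. The last live state has loss zero throughout. \qed

\end{document}
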